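# Accelerated high-index saddle dynamics at crossings of Hessian eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated high-index saddle dynamics (A-HiSD) [Y. Luo, X. Zheng, and L. Zhang, arXiv:2310.04656] adds heavy ball momentum to the high-index saddle dynamics (HiSD). With exact eigenvectors, HiSD may converge to a non-critical point at which two Hessian eigenvalues cross, and such traps persist under perturbations of the energy $E$. We ask whether momentum removes them. We prove that, for every dimension, index and damping, a trap is Lyapunov unstable for A-HiSD unless an explicit $2\times2$ matrix of third derivatives is exactly symmetric. In the plane, a trap remains stable if and only if $\nabla\Delta E$ is parallel to $\nabla E$ there. Consequently, for generic energies the stable steady states of A-HiSD are precisely the index-$k$ saddle points, which is false without momentum. Instability does not imply escape, however. For large damping $\alpha$, trajectories are eventually confined to a distance of order $\alpha^{-2}$ from the trap, and every nonsymmetric trap is surrounded by a periodic orbit of exactly this order.

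## 1 Introduction

Saddle points of an energy govern the transitions between its metastable states, and those of higher index organize its solution landscape [1]. Surface walking methods, such as the dimer method [2], the gentlest ascent dynamics [3] and HiSD [4], search for them by reversing the force along the lowest eigenvectors of the Hessian.

HiSD converges slowly on ill-conditioned problems [5]. Luo, Zheng and Zhang [6] therefore combined it with the heavy ball method. They identified the linearly stable steady states of the resulting A-HiSD and proved an accelerated local rate when the eigenvectors are exact. Du and Shi [7] treated constraints and one-step eigenvector updates, and Shi, Zhang, Zheng and Zhu [8] studied asymptotic stability with inexact unstable subspaces. These results concern a neighborhood of the saddle point, where the $k$th and $(k+1)$th eigenvalues are separated.

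Elsewhere these eigenvalues may cross, and the reflected force is then discontinuous. For $k=1$, Levitt and Ortner [9] showed that a crossing can attract the first-order dynamics although it is not a critical point, and that perturbing the energy does not remove it. Near isotropic crossings they also constructed cycling orbits of the gentlest ascent dynamics, in which the eigenvector lags behind the position. To our knowledge, the effect of momentum on these traps has not been studied.

In this paper, we determine when a crossing is stable for A-HiSD with exact eigenvectors. Transversally to the crossing, the leading part of the dynamics is $\ddot y+\alpha\dot y=-Ay/|y|$ with a $2\times 2$ matrix $A$. Nonsymmetric positional forces are a classical source of instability in mechanics [10]. Yet the linear system $\ddot y+\alpha\dot y=-Ay$ is stable whenever $A$ has positive eigenvalues. We show that the crossing behaves differently: any asymmetry of $A$ produces a solution that spirals out of it from rest, however strong the damping. We then find the size of the oscillation that replaces the trap.

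The key ingredient is an a priori estimate for rotating periodic solutions of a planar model. It rests on the fact that a near passage through the crossing turns the position by at least $\pi$. The estimate allows a degree argument for matrices far from isotropic, and an area identity detects the asymmetry. The planar normal form is due to [9]. Completing a self-similar solution to a true one follows the approach of Kozlov and Furta [11], and the continuation technique is that of Leray–Schauder and Mawhin [12].

Section 2 formulates the dynamics near a crossing, and Section 3 analyzes the planar model. The stability criterion is proved in Section 4 and the size of the traps is estimated in Section 5. Examples and concluding remarks follow in Sections 6 and 7.

## 2 Formulation of A-HiSD at a crossing

Let $E\in C^\infty(\mathbb R^d)$ and $1\le k<d$. Denote the eigenvalues of $\nabla^2E(x)$ by $\lambda_1\le\dots\le\lambda_d$. We write $|\cdot|$ for the Euclidean norm, and $a\wedge b=a_1b_2-a_2b_1$ in $\mathbb R^2$. Positive constants $c,C$ may change from line to line.

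### 2.1 Review of HiSD and A-HiSD

Let $v_1,\dots,v_k$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$. HiSD with exact eigenvectors is

$$\dot x=-F(x),\qquad F(x)=\Big(I-2\sum_{i=1}^kv_iv_i^\top\Big)\nabla E(x).\tag{1}$$

Under the exact eigenvector assumption of [6], the A-HiSD algorithm reads

$$x^{(n+1)}=x^{(n)}-\beta F(x^{(n)})+\gamma(x^{(n)}-x^{(n-1)}),\qquad x^{(-1)}=x^{(0)},\tag{2}$$

with $\beta>0$ and $0\le\gamma<1$. It discretizes $\ddot x+\alpha_1\dot x=-\alpha_2F(x)$, where $\beta=\alpha_2\Delta t^2$ and $\gamma=1-\alpha_1\Delta t$. Rescaling time gives

$$\ddot x+\alpha\dot x=-F(x),\qquad \alpha>0,\qquad \alpha^{-2}=\frac{\alpha_2}{\alpha_1^2}=\frac{\beta}{(1-\gamma)^2}.\tag{3}$$

The field $F$ is smooth off the set $\mathcal S=\{\lambda_k=\lambda_{k+1}\}$. On $\mathcal S$, we let $F(x)$ be the convex hull of its values over all choices of eigenvectors, and read (1) and (3) as differential inclusions. Solutions then exist and can be continued while they remain bounded [13]. A solution is *regular* if it avoids $\mathcal S$; regular solutions are classical.

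A *steady state* is a point $x^*$ with $0\in F(x^*)$. For (3), its stability means that of $(x^*,0)$ in phase space. The steady states off $\mathcal S$ are critical points. At a steady state in $\mathcal S$, the gradient lies in the eigenspace of $\lambda_k$, because every admissible reflection acts by the same signs on the other eigenspaces.

### 2.2 Singular steady states

**Assumption 1.** At $x^*$, the eigenvalue $\lambda_k=\lambda_{k+1}$ has multiplicity exactly two, $\nabla E(x^*)$ is a nonzero vector in its eigenspace, and the matrix $A$ in (5) below is invertible.

We take $x^*=0$. Near this point, the spectral projections $P_-(x)$, $P_0(x)$, $P_+(x)$ for the first $k-1$, the next two, and the remaining eigenvalues are smooth. Choose a smooth orthonormal basis $U=[u_1,u_2]$ of the range of $P_0$ with $u_1=P_0\nabla E/|P_0\nabla E|$. Define $h(x)\in\mathbb R^2$ by

$$U^\top\nabla^2E\,U=\frac{\lambda_k+\lambda_{k+1}}2I+\begin{bmatrix}h_1&h_2\\h_2&-h_1\end{bmatrix}.$$

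Locally $\mathcal S=\{h=0\}$. Off $\mathcal S$, the reflection in (1) acts on the range of $P_0$ as the last matrix divided by $|h|$. Hence

$$F(x)=G(x)\sigma+f(x),\qquad \sigma=\frac{h(x)}{|h(x)|},\quad G=|P_0\nabla E|\,U,\quad f=(P_+-P_-)\nabla E.\tag{4}$$

On $\mathcal S$, the vector $\sigma$ ranges over the closed unit disc. Since $f(0)=0$, the origin is a steady state.

Put $G_0=G(0)$ and $B=Dh(0)$. The derivatives of $U$ do not contribute to $B$, since $\nabla^2E(0)U(0)=\lambda_kU(0)$ and $U^\top U=I$. With subscripts denoting derivatives at $0$ along $u_1(0),u_2(0)$, we obtain

$$A:=BG_0=|\nabla E(0)|\begin{bmatrix}\frac12(E_{111}-E_{122})&\frac12(E_{112}-E_{222})\\[2pt]E_{112}&E_{122}\end{bmatrix}.\tag{5}$$

Every $2\times2$ matrix arises in this way, and

$$A=A^\top\iff E_{112}+E_{222}=0\iff \partial_{u_2}(\lambda_k+\lambda_{k+1})(0)=0.\tag{6}$$

For $d=2$, this says that $\nabla E\wedge\nabla\Delta E=0$ at $x^*$.

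Let the columns of $W\in\mathbb R^{d\times(d-2)}$ be an orthonormal basis of $\ker P_0(0)$, so that $W^\top G_0=0$. The linear map $X\mapsto(y,w)=(BX,W^\top X)$ has the inverse

$$X=G_0A^{-1}y+Nw,\qquad N=(I-G_0A^{-1}B)W.\tag{7}$$

The motion along $\mathcal S$ will be governed by

$$K=W^\top Df(0)N.$$

Conditions involving $K$ are void when $d=2$.

We call $x^*$ a *trap* if all eigenvalues of $A$ and $K$ have positive real parts. Theorem 3 confirms that traps are asymptotically stable for HiSD. A trap is a nondegenerate zero of $(h,W^\top f)$, and near $0$ the equation $W^\top f=0$ is equivalent to $f=0$. Thus traps persist under $C^3$-small perturbations of $E$.

Finally, we introduce the rescaled field

$$\tilde F(b,X)=G(bX)\frac{h_b(X)}{|h_b(X)|}+f(bX),\qquad h_b(X)=\int_0^1Dh(sbX)X\,ds.\tag{8}$$

It equals $F(bX)$ for $b>0$ and is smooth near every point $(0,X)$ with $BX\ne0$. Moreover, $\tilde F(0,X)=G_0BX/|BX|$.

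## 3 Periodic solutions of a planar model

Both the escaping solutions and the periodic orbits of A-HiSD come from the equation

$$Ly:=\ddot y+\nu\dot y+\theta\nu^2y=-A\frac y{|y|},\qquad y\in\mathbb R^2\setminus\{0\},\quad\theta\in\{0,\tfrac29\},\tag{9}$$

where $\nu\in\mathbb R$ is an unknown. If $y$ is a solution and $s\neq0$, then

$$s^{-2}y(st)\ \text{ solves (9) with $\nu$ replaced by } s\nu.\tag{10}$$

Set $\ell=y\wedge\dot y$ and $\rho=(|y|+|\dot y|^2)^{1/2}$. We have

$$\dot\ell=-\nu\ell-\frac{y\wedge Ay}{|y|}.\tag{11}$$

A *loop* is a periodic solution with $\ell>0$ whose polar angle increases by $2\pi$ in one period.

Let $\mathcal A_0$ be the set of matrices whose eigenvalues have positive real parts. Let $\mathcal A_{2/9}$ be the set of matrices with no eigenvalue in $(-\infty,0]$. Both sets are star-shaped with respect to $I$.

**Lemma 1.** *For each compact $\mathcal K\subset\mathcal A_\theta$ there is a constant $C$ such that every loop with $A\in\mathcal K$ and $\nu\in\mathbb R$ satisfies, at all times,*

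$$|\nu|\rho\le C,\qquad \ell\ge\rho^3/C.\tag{12}$$

*Proof.* Enlarge $\mathcal K$ to be invariant under orthogonal conjugation. By reversing time and reflecting the plane, we may assume $\nu\ge0$. Both inequalities are invariant under (10) with $s>0$.

For the first inequality it suffices to take $\nu=1$. If $\theta=2/9$, then $L=(\partial_t+\frac13)(\partial_t+\frac23)$, and the bounded right-hand side of (9) bounds the periodic functions $y$ and $\dot y$.

If $\theta=0$, the same reasoning bounds $\dot y$. Let $\xi=y+\dot y$, and let $Q$ be the positive definite solution of $A^\top Q+QA=I$. Since $\dot\xi=-Ay/|y|$,

$$\frac d{dt}\xi^\top Q\xi\le-|y|+C.$$

At a maximum of $\xi^\top Q\xi$ we thus have $|y|\le C$. This bounds $\xi$, and hence $y$, at all times.

Suppose that the second inequality fails. After shifting and scaling time, there are loops $y_j$ with $\rho_j(0)=1$ and $\ell_j(0)\to0$. By the first inequality and the Arzelà–Ascoli theorem, we may assume that $A_j\to A$, $\nu_j\to\nu\ge0$ and $y_j\to y$ in $C^1_{\rm loc}(\mathbb R)$. The limit solves (9) wherever $y\neq0$, and it satisfies $\ell\ge0$, $\ell(0)=0$ and $\rho(0)=1$. Call $t_*$ a *collision* if $y(t_*)=0\ne\dot y(t_*)$.

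*Step 1: the limit moves on a ray between two collisions.* If $y(0)=0$, then $0$ is a collision. Otherwise $\dot\ell(0)=0$, since $\ell$ is minimal there. By (11), $y(0)$ is then an eigenvector of $A$, with an eigenvalue $\lambda>0$, and $\dot y(0)$ is parallel to it. Thus $y$ stays on this ray while $r=|y|>0$, and $Lr=-\lambda$.

Every solution of $Lr=-\lambda$ is eventually negative. At the first zero of $r$ we have $\dot r\ne0$, because otherwise $\ddot r=-\lambda$ would make $r$ negative just before. So a collision exists in either case.

Let $t_1$ be any collision and $v=\dot y(t_1)$. If $v\wedge Av\ne0$, then (11) shows that $e^{\nu t}\ell$ is strictly monotone near $t_1$, where it vanishes. This contradicts $\ell\ge0$. Hence $v$ is an eigenvector. In orthonormal coordinates $y=(X,Z)$ with $v$ on the first axis,

$$A_{21}=0,\qquad A_{11}>0,\qquad A_{22}>0.\tag{13}$$

Now $LZ=-A_{22}Z/|y|$ and $Z(t_1)=\dot Z(t_1)=0$. Just after $t_1$ we have $|y(t)|\ge c(t-t_1)$, so $|\ddot Z(t)|\le C\max_{[t_1,t]}|\dot Z|$. Gronwall's inequality gives $Z=0$ there. As above, $y$ moves on the ray through $v$ until a second collision $t_2$.

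*Step 2: each collision takes a half turn.* Let $t_*$ be a collision and $\eta>0$. We claim that, for all large $j$, the polar angle of $y_j$ increases by at least $\pi$ on $[t_*-\eta,t_*+\eta]$.

If not, these arcs lie in open half-planes along a subsequence. Applying a convergent sequence of rotations, we may write $y_j=(X_j,Z_j)$ with $Z_j>0$ on the interval. In the limit $Z\ge0=Z(t_*)$. Thus $\dot y(t_*)$ lies on the first axis, and (13) holds.

Shrink $\eta$ and shift time by $t_*+o(1)$, so that $X_j(0)=0$ and $\dot X_j\neq0$ on $[-\eta,\eta]$. Then $\delta_j:=|y_j(0)|\to0$, and

$$|y_j(t)|\le\delta_j+C|t|,\qquad\Big|\frac{X_j}{|y_j|}-\operatorname{sgn}X_j\Big|\le\frac{Z_j}{|y_j|}.$$

Since $(A_j)_{22}-|(A_j)_{21}|\to A_{22}>0$, equation (9) gives

$$L_jZ_j\le a_j\operatorname{sgn}t-\frac{cZ_j}{\delta_j+|t|},\qquad a_j=\pm(A_j)_{21}.$$

Factor $L_j=(\partial_t+\mu_1)(\partial_t+\mu_2)$, where $\mu_1,\mu_2$ are real and bounded in $j$. Put $z=e^{\mu_2t}Z_j$ and $\tau=\int_0^te^{(\mu_2-\mu_1)s}ds$. On a fixed interval $|\tau|\le\tau_0$ we obtain

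$$z>0,\qquad z''\le a_jm(\tau)\operatorname{sgn}\tau-\frac{cz}{\delta_j+|\tau|},\tag{14}$$

where $m=e^{(2\mu_1-\mu_2)t}\in[1/C,C]$.

Let $\Lambda$ be the piecewise linear hat function with peak $\Lambda(0)=1$ and support $[-\tau_1,\tau_2]$. By continuity, we can choose $\tau_1,\tau_2\in[\tau_0/C^2,\tau_0]$ such that $\int\Lambda m\operatorname{sgn}\tau\,d\tau=0$. Integration by parts gives

$$\int\Lambda z''\,d\tau=\frac{z(-\tau_1)-z(0)}{\tau_1}+\frac{z(\tau_2)-z(0)}{\tau_2}\ge-Cz(0).$$

Together with (14), this yields

$$\int\frac{\Lambda z}{\delta_j+|\tau|}\,d\tau\le Cz(0).$$

On a side of $0$ where $a_j\operatorname{sgn}\tau\le0$, the function $z$ is concave and positive, so $z\ge z(0)\Lambda$ there. The last integral is therefore at least $cz(0)\log(1/\delta_j)$. This contradiction proves the claim.

*Step 3: conclusion.* By Step 2, for each small $\eta$ and all large $j$, the interval $[t_1-\eta,t_2+\eta]$ contains a full period of $y_j$. Thus $v\cdot y_j$ attains its global minimum there. Since $v\cdot y\ge0$ on $[t_1,t_2]$, letting $j\to\infty$ and then $\eta\to0$ gives $v\cdot y\ge0$ on $\mathbb R$. This contradicts $y(t_1)=0$ and $\dot y(t_1)=v$. ∎

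We now write the problem of finding a loop as an operator equation. On $2\pi$-periodic functions, $J=(\partial_t^2-1)^{-1}$ is compact from $C^0$ to $C^1$. Define

$$\Phi_A(y,\nu)=\Big(y+J\Big[\nu\dot y+(1+\theta\nu^2)y+A\frac y{|y|}\Big],\ y_2(0)\Big).\tag{15}$$

Let $\Omega_R$ be the open set of pairs $(y,\nu)$ such that $y$ has winding number one and

$$\|y\|_{C^1}<R,\qquad|\nu|<R,\qquad\min_t\ell>1/R,\qquad y_1(0)>0.$$

On $\overline\Omega_R$, the map $\Phi_A$ is a compact perturbation of the identity, and its zeros are loops of period $2\pi$.

**Lemma 2.** *Let $A\in\mathcal A_\theta$. For large $R$, the map $\Phi_A$ has no zero on $\partial\Omega_R$, and its Leray–Schauder degree on $\Omega_R$ is $\pm1$. In particular, (9) has a loop for some $\nu$. If $A\neq A^\top$, every loop has $\nu\ne0$.*

*Proof.* Apply Lemma 1 to the segment joining $I$ to $A$. Along a loop with polar angle $\phi$, (12) gives

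$$|y|\ge\rho^2/C,\qquad |\dot\rho|\le C,\qquad \frac1{C\rho}\le\dot\phi\le\frac C\rho.$$

Hence $|d\log\rho/d\phi|\le C$, and $\rho$ is comparable to the period at all times. For period $2\pi$, this bounds $\|y\|_{C^1}$, $|\nu|$ and $1/\ell$. Also $y_1(0)\neq0$ at a zero of (15), because $y(0)\ne0$. So for large $R$ there are no zeros on $\partial\Omega_R$ along the segment. It suffices to compute the degree for $A=I$.

In that case, (11) forces $\nu=0$ and makes $\ell$ constant. As a function of $\phi$, $u=1/|y|$ satisfies $u''+u=\ell^{-2}u^{-2}$. With $p=u'$, $q=uu'$ and $s=\ell^{-2}u^{-3}>0$, differentiation gives

$$p''+(1+2s)p=0,\qquad q''+(4-s)q=0.$$

Suppose $u$ is not constant. Then $p$ and $q$ have the same simple zeros. By Sturm comparison, consecutive zeros are less than $\pi$ and more than $\pi/2$ apart. There are thus exactly three sign changes per period, which is impossible. Hence the only zero of $\Phi_I$ is $y=e^{it}$, $\nu=0$, in complex notation.

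Writing $y=e^{it}(1+a+ib)$, the linearized equations at this zero are

$$\ddot a-2\dot b-a=0,\qquad\ddot b+2\dot a+\nu=0,\qquad b(0)=0.$$

Integrating the second equation gives $\nu=0$ and $\dot b=b_0-2a$ for a constant $b_0$. Then $\ddot a+3a=2b_0$, so periodicity gives $a=2b_0/3$ and $\dot b=-b_0/3$. Therefore $b_0=0$ and $a=b=0$. The zero is nondegenerate, and the degree is $\pm1$.

Finally, consider a loop for $A$ with $\nu=0$, and let $z=A^{-1}\dot y$. The unit tangent $\dot z=-y/|y|$ of this closed curve turns strictly monotonically through $2\pi$. So $z$ is a convex oval, and $\oint z\wedge\dot z\,dt>0$ is twice its area. On the other hand,

$$\frac d{dt}\Big(|y|+\frac12z^\top Az\Big)=-\frac12(A_{21}-A_{12})\,z\wedge\dot z.$$

Integration over one period gives $A_{21}=A_{12}$. ∎

## 4 Stability analysis of A-HiSD

We first construct a solution that leaves the crossing from rest. It is regular, so the resulting instability does not depend on how $F$ is defined on $\mathcal S$.

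**Theorem 1.** *Suppose that Assumption 1 holds and that $A$ is not symmetric positive definite. There are constants $c,C$ independent of $\alpha$ such that, for every $\alpha>0$, equation (3) has a regular solution with*

$$ct^2\le|x(t)-x^*|\le Ct^2,\qquad|\dot x(t)|\le Ct,\qquad0<t\le c\min\{1,1/\alpha\}.$$

*In particular, $x^*$ is Lyapunov unstable for A-HiSD.*

*Proof.* The equation

$$Y''+3Y'+2Y=-AY/|Y|$$

has a nowhere vanishing periodic solution. Indeed, if $Av=-\lambda v$ with $\lambda>0$ and $|v|=1$, take the constant $Y=\lambda v/2$. Otherwise $A\in\mathcal A_{2/9}$ and $A\neq A^\top$. Lemma 2 then gives a loop with $\nu\ne0$, and we apply (10) with $s=3/\nu$. Let $T>0$ be a period of $Y$.

We seek $x(t)=t^2X(\tau)$, where $\tau=\log(t/t_0)$. With $a=\alpha t$ and $b=t^2$, equation (3) becomes

$$X''+3X'+2X+a(X'+2X)=-\tilde F(b,X),\qquad a'=a,\qquad b'=2b.\tag{16}$$

This autonomous system does not contain $\alpha$. It has the periodic solution $X=G_0A^{-1}Y$, $a=b=0$, and is smooth near it because $BX=Y\neq0$.

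The time-$T$ map of (16) is a local diffeomorphism fixing the initial point $p_0$ of this solution. By the strong unstable manifold theorem [14], there is a local manifold through $p_0$ whose points have backward orbits that stay near $p_0$ and converge to it. Its tangent space is the sum of the generalized eigenspaces with eigenvalues of modulus greater than one. Other eigenvalues are allowed to lie on the unit circle.

The map acts on $(a,b)$ by $\operatorname{diag}(e^T,e^{2T})$. Hence the generalized eigenspaces with eigenvalues of modulus at most one lie in $\{a=b=0\}$. The tangent space of the unstable manifold therefore projects onto the $(a,b)$-plane. So the projection of the manifold contains a square $|a|,|b|\le c_0$.

Take $t_0=\min\{c_0/\alpha,\sqrt{c_0}\}$, and start (16) on the manifold with $(a,b)=(\alpha t_0,t_0^2)$. If the manifold is chosen small enough, then for $\tau\le0$ both $X$ and $X'$ are bounded, while $|X|$ and $|h_b(X)|$ are bounded away from zero. Returning to $x(t)$ proves the theorem. ∎

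The full criterion also involves the matrix

$$M=\begin{bmatrix}0&I\\-K&-\alpha I\end{bmatrix}.$$

Its eigenvalues all have negative real parts exactly when $\alpha^2\operatorname{Re}\mu>(\operatorname{Im}\mu)^2$ for every eigenvalue $\mu$ of $K$.

**Theorem 2.** *Suppose that Assumption 1 holds and that $M$ has no eigenvalue on the imaginary axis. The following statements are equivalent:*

*(A) $x^*$ is Lyapunov stable for A-HiSD (3);*

*(B) $x^*$ is asymptotically stable for A-HiSD (3);*

*(C) $A$ is symmetric positive definite and all eigenvalues of $M$ have negative real parts.*

*Proof.* By Theorem 1, we may assume that $A$ is symmetric positive definite. Constants in this proof may depend on $\alpha$. Set

$$y=h(x),\qquad w=W^\top x,\qquad p=W^\top(I-P_0(x))\dot x,\qquad\omega=(w,p).$$

Then $(y,\dot y,\omega)$ are local coordinates in phase space. With $\rho^2=|y|+|\dot y|^2$, we have $|x|\le C(\rho^2+|\omega|)$ and $|\dot x|\le C(\rho+|\omega|)$.

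Note that $(I-P_0)G=0$ and $(I-P_0)f=f$. By (7), $W^\top f(x)=Kw+O(|y|+|x|^2)$. Thus (3) and (4) give

$$\ddot y=-\alpha\dot y-A\sigma+O(\rho^2+|\omega|),\qquad\dot\omega=M\omega+O(\rho^2+|\omega|^2).\tag{17}$$

Near the origin, the function

$$V=|y|+\frac12\dot y^\top A^{-1}\dot y+\frac\alpha2y^\top A^{-1}\dot y$$

is comparable to $\rho^2$. We have $\sigma\cdot y=|y|$. Also $\frac d{dt}|y|=\sigma\cdot\dot y$ almost everywhere, since $\dot y=0$ almost everywhere on $\{y=0\}$. Using the symmetry of $A$, we find

$$\dot V=-\frac\alpha2\big(|y|+\dot y^\top A^{-1}\dot y\big)+O(\rho^3+\rho|\omega|)\le-cV+C|\omega|^2.$$

Solving Lyapunov equations on the stable and unstable subspaces of $M$ gives a symmetric $Q$ with $M^\top Q+QM\preceq-I$. It is positive definite on the first subspace and negative definite on the second. For a small fixed $\eta>0$, the function $\mathcal V=\eta V+\omega^\top Q\omega$ satisfies

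$$\dot{\mathcal V}\le-c(V+|\omega|^2)$$

near the origin.

If (C) holds, then $\mathcal V$ is comparable to $V+|\omega|^2$. This proves (B), and hence (A). If (C) fails, then $\mathcal V$ takes negative values arbitrarily near the origin. A solution starting at such a state has $\dot{\mathcal V}\le-c|\mathcal V(0)|$ until it leaves a fixed neighborhood. Since $\mathcal V$ is bounded there, it must leave, and (A) fails. ∎

**Remark 1.** For $d=2$, Theorem 2 and (6) show that a trap is stable for A-HiSD exactly when $\nabla E\wedge\nabla\Delta E=0$ there, whatever the damping. In any dimension, (6) holds if $E$ has a mirror symmetry fixing $x^*$ and reversing $u_2$. The exceptional case is therefore relevant to symmetric energies.

**Corollary 1.** *Let $E_0\in C^\infty(\mathbb R^d)$. For almost every polynomial $P$ of degree at most three, the energy $E=E_0+P$ has the following property. For every $k$ and every $\alpha>0$, the Lyapunov stable steady states of A-HiSD (3) are exactly the index-$k$ saddle points of $E$.*

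*Proof.* Consider the space of triples $(\nabla E,\nabla^2E,\nabla^3E)$ at a point. The triples whose gradient lies in a Hessian eigenspace of dimension $m\ge2$ have codimension

$$\Big(\frac{m(m+1)}2-1\Big)+(d-m).$$

This equals $d$ for $m=2$ and exceeds $d$ for $m\ge3$. Let $\mathcal B$ consist of the triples for which one of the following holds:

- the gradient vanishes, and the Hessian is singular or has a multiple eigenvalue;
- the gradient lies in an eigenspace of dimension at least three;
- the gradient is a nonzero vector in a two-dimensional eigenspace, and $(A_{21}-A_{12})\det A=0$.

This set is semialgebraic and has codimension at least $d+1$.

Given a point $x$ and a triple, there is a unique $P$ without constant term such that $E_0+P$ has that triple at $x$. It depends smoothly on both. The image of $\mathbb R^d\times\mathcal B$ under this map is null, because the domain has smaller dimension than the space of such polynomials.

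For $P$ outside this image, every non-critical steady state satisfies Assumption 1 with $A\ne A^\top$. It is unstable by Theorem 1. At a critical point, $F$ is smooth and $DF$ is symmetric, with the nonzero eigenvalues $-\lambda_1,\dots,-\lambda_k,\lambda_{k+1},\dots,\lambda_d$. As in [6, Theorem 1], linearization shows that the point is stable exactly when these are all positive. ∎

When $A$ has nonreal eigenvalues, we can also exclude convergence from almost every nearby state.

**Proposition 1.** *Under Assumption 1, there is a neighborhood $\mathcal U$ of $(x^*,0)$ such that almost every solution of (3) starting in $\mathcal U$ is regular while it stays in $\mathcal U$. If $A$ has nonreal eigenvalues, no regular solution tends to $(x^*,0)$ as $t\to\infty$.*

*Proof.* The first assertion follows from a standard volume argument, cf. [15]. Since $B$ has rank two, the states in a small $\mathcal U$ with $|h(x)|\le C\delta$ have volume $O(\delta^2)$. A solution that starts off $\mathcal S$ and first reaches it within time $T$, while in $\mathcal U$, lies in this set at the preceding multiple of $\delta$. Off $\mathcal S$, the flow multiplies volume by $e^{-d\alpha t}$. The corresponding initial states thus have outer measure at most $C(T/\delta+1)e^{d\alpha T}\delta^2$. Let $\delta\to0$ and then $T\to\infty$.

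For the second assertion, suppose that such a solution exists. By (17), $\ddot y=-Ay/|y|+o(1)$. The form $\sigma\wedge A\sigma$ has one sign on the unit circle. So for one choice of sign, $\pm\dot\ell\ge c|y|$ for all large $t$. Consequently,

$$\int_t^\infty|y|\le C\rho(t)^3,\qquad\int_t^\infty|\dot y|^2=-y(t)\cdot\dot y(t)-\int_t^\infty y\cdot\ddot y\le C\rho(t)^3.$$

The positive function $H(t)=\int_t^\infty\rho^2$ then satisfies $\dot H\le-cH^{2/3}$. It would vanish in finite time, which is a contradiction. ∎

## 5 Size of the traps under large damping

For large $\alpha$, Theorem 1 only guarantees departure to a distance of order $\alpha^{-2}$. We show that this order cannot be improved at a trap. The upper bound also covers the discrete algorithm.

**Theorem 3.** *Every trap $x^*$ is asymptotically stable for HiSD (1). Moreover, there are $r,\varepsilon_0,C>0$ such that the following hold for initial positions within distance $r$ of $x^*$.*

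*(i) If $\alpha^{-2}\le\varepsilon_0$ and $|\dot x(0)|\le1$, every solution of (3) satisfies*

$$\limsup_{t\to\infty}|x(t)-x^*|\le C\alpha^{-2}.$$

*(ii) If $\beta/(1-\gamma)^2\le\varepsilon_0$, the iterates (2) satisfy*

$$\limsup_{n\to\infty}|x^{(n)}-x^*|\le \frac{C\beta}{(1-\gamma)^2}.$$

*Proof.* First consider any Lipschitz curve $\xi$ near $0$ for which, almost everywhere,

$$\xi'\in-F(x),\qquad|x-\xi|\le\delta,\tag{18}$$

with $\delta\geq0$ small. We use the local coordinates

$$y=h(\xi),\qquad w=W^\top\big(\xi-G(\xi)A^{-1}h(\xi)\big).$$

From (4) and $W^\top G(\xi)=O(|\xi|)$, we get

$$y'=-A\sigma+O(|\xi|+\delta),\qquad w'=-Kw+O(|y|+|\xi|^2+\delta).$$

The correction in the definition of $w$ cancels the term $-W^\top G(\xi)\sigma$. We also have $\big|\sigma-y/|y|\big|\le C\delta/|y|$ for $y\neq0$.

Let $|\cdot|_A$ and $|\cdot|_K$ be the norms given by the Lyapunov equations for $A$ and $K$. Where $y\neq0$ and $w\ne0$, respectively,

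$$|y|_A'\le-c+C\big(|\xi|+\delta+\delta/|y|\big),\qquad|w|_K'\le-c|w|+C\big(|y|+|\xi|^2+\delta\big).$$

Put $V=\max\{|y|_A,\eta|w|_K\}$. When the second term is the maximum, $|y|\le C\eta|w|$. Choose $\eta$ small, then $r_1$ small and $C_1$ large. Whichever term is the maximum, we obtain

$$V'\le-cV\qquad\text{almost everywhere on }\{C_1\delta<V\le r_1\}.$$

Thus curves starting sufficiently near $0$ remain near $0$, and $\limsup|\xi|\le C\delta$. Taking $\xi=x$ and $\delta=0$ proves the assertion about HiSD.

For (3), let $\xi=x+\dot x/\alpha$, so that $\alpha\dot\xi\in-F(x)$. While $x$ stays near $0$, we have $|\dot x|\le e^{-\alpha t}+C/\alpha$. In the time $t/\alpha$, condition (18) holds with $\delta=C/\alpha$, which gives confinement. For large $t$ it holds with $\delta=C\alpha^{-2}$, which proves (i).

For (2), let $\xi^{(n)}=x^{(n)}+\frac\gamma{1-\gamma}(x^{(n)}-x^{(n-1)})$. While the iterates stay near $0$,

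$$\xi^{(n+1)}=\xi^{(n)}-\frac\beta{1-\gamma}F(x^{(n)}),\qquad|x^{(n)}-x^{(n-1)}|\le\frac{C\beta}{1-\gamma}.$$

The linear interpolant of $\xi^{(n)}$ with time step $\beta/(1-\gamma)$ satisfies (18) with $\delta=C\beta/(1-\gamma)^2$. This proves (ii). ∎

At every nonsymmetric trap, the bound (i) is attained in order by a permanent oscillation.

**Theorem 4.** *Let $x^*$ be a trap with $A\ne A^\top$. For all sufficiently large $\alpha$, A-HiSD (3) has a regular periodic solution with*

$$c\,\alpha^{-2}\le|x(t)-x^*|\le C\alpha^{-2}\qquad\text{for all }t.$$

*Its period lies between $c/\alpha$ and $C/\alpha$, and the constants are independent of $\alpha$.*

*Proof.* Put $\varepsilon=\alpha^{-2}$. We seek $x(t)=bX(\alpha t/\nu)$, where $X$ is $2\pi$-periodic, $\nu\ne0$ and $b=\varepsilon\nu^2$. In the coordinates (7), equation (3) becomes

$$y''+\nu y'=-B\tilde F(b,X),\qquad w''+\nu w'=-b\,g(b,X).\tag{19}$$

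Here $g=W^\top\tilde F/b$ extends smoothly to $b=0$, because $W^\top G_0=0$. Its value there is

$$g(0,X)=W^\top\big(DG(0)X\big)\frac y{|y|}+W^\top Df(0)X.$$

Denote means over a period by bars. Let $S_\nu$ be the inverse of $w\mapsto w''+\nu w'$ on periodic functions of mean zero. The second equation of (19) follows from

$$w-\bar w+bS_\nu(g-\bar g)+\bar g=0.\tag{20}$$

Write the first equation, with the phase condition $y_2(0)=0$, in the form (15), with $\theta=0$ and $B\tilde F$ in place of $Ay/|y|$. Together with (20), this defines a compact perturbation of the identity on the closure of

$$\mathcal O=\Omega_R\times\{\|w\|_{C^0}<R'\}.$$

For fixed $R,R'$, it is a compact homotopy in small $\varepsilon\ge0$. We take $R$ as in Lemma 2.

For $\varepsilon=0$, the system is $\Phi_A(y,\nu)=0$ and $w-\bar w+\bar g=0$. Deform the second equation to

$$w-\bar w+s\bar g+(1-s)K\bar w=0,\qquad0\le s\le1.$$

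At any zero, $w$ is constant and $y$ is a loop. Integrating (9) with $\theta=0$ shows that $y/|y|$ has mean zero. Hence

$$Kw=-s\,\overline{g(0,G_0A^{-1}y)}.$$

Since $K$ is invertible, this bounds $w$ uniformly in $s$. So there are no zeros on $\partial\mathcal O$ if $R'$ is large. At $s=0$, the map is the product of $\Phi_A$ and the linear isomorphism $w\mapsto w-\bar w+K\bar w$. By Lemma 2, its degree is $\pm1$.

The degree is unchanged for small $\varepsilon>0$, so there is a zero in $\mathcal O$. By compactness, these zeros accumulate as $\varepsilon\to0$ only at zeros of the limiting system. There $\nu\ne0$ by Lemma 2. Thus $c\le|\nu|\le R$ for small $\varepsilon$. Finally, $|X|$ and $|h_b(X)|$ are bounded above and away from zero on $\mathcal O$. The resulting solution is regular, has the stated size, and has period $2\pi|\nu|/\alpha$. ∎

## 6 Examples

### 6.1 A trap with broken mirror symmetry

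For any $1\le k<d$ and $\chi\in\mathbb R$, consider

$$E(x)=x_1+\frac{x_1^2+x_2^2}2+\frac56x_1^3+\frac12x_1x_2^2-\frac\chi3x_2^3-\frac12\sum_{i=3}^{k+1}x_i^2+\sum_{i=k+2}^dx_i^2.$$

At the origin, $|\nabla E|=1$ and $\lambda_k=\lambda_{k+1}=1$. The matrix $K$ is diagonal with entries in $\{1,2\}$, and

$$A=\begin{bmatrix}2&\chi\\0&1\end{bmatrix}.$$

The origin is a trap for every $\chi$. Since traps persist under perturbation, Corollary 1 fails for HiSD in every dimension $d\ge2$ and for every index $1\le k<d$.

For A-HiSD with any damping, the origin is asymptotically stable if $\chi=0$ and unstable if $\chi\neq0$. The eigenvalues of $A$ and $K$ do not depend on $\chi$, so no criterion based on them alone can decide stability.

### 6.2 An isotropic trap

Let $A$ be the rotation through an angle $\psi\in(0,\pi/2)$. In complex notation, the leading-order equation $\ddot y+\alpha\dot y=-e^{i\psi}y/|y|$ has the solution

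$$y(t)=\frac{\sin^2\psi}{\alpha^2\cos\psi}\,e^{-i\alpha t\cot\psi}.$$

It exhibits the radius and period scales of Theorem 4. The circle collapses as $A$ becomes symmetric, $\psi\to0$. It grows without bound as the crossing ceases to attract HiSD, $\psi\to\pi/2$.

## 7 Concluding remarks

We have shown that momentum changes the set of stable steady states of saddle dynamics with exact eigenvectors. The non-critical traps of HiSD are generically unstable for A-HiSD, and only the index-$k$ saddle points remain stable. Under large damping, however, a generic trap still confines trajectories and supports a periodic orbit of size $\alpha^{-2}$. For the algorithm, escape from a trap therefore requires that $\beta/(1-\gamma)^2$ not be small.

Several questions remain open. When $A$ is nonsymmetric with positive real eigenvalues, we have proved Lyapunov instability, but not that the initial states converging to the crossing form a null set. We have not determined whether the periodic orbits of Theorem 4 are attracting, and for the discrete scheme we have proved only the upper bound. It would also be useful to understand how momentum interacts with the eigenvector lag studied in [9].
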